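\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{{\bf 1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{\Large\textbf{If decisions are ideal quantum measurements,\\
one three-level system can fake a larger drug effect\\
than any entangled pair}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-arm trial with noncompliance and with binary treatment and outcome, the
Balke--Pearl inequalities bound the average effect of the drug. Janzing and Beth
showed that they can certify an effect of $13\%$ when the true effect is zero, if
decision and recovery are measurements on the two halves of an entangled pair.
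This was later raised to $17.2\%$.

We study the same framework without dividing the patient into two subsystems. We
assume that the decision is a two-outcome projective measurement selected by the
advice, and that the advice does not change the recovery rate under either
imposed treatment. For these models we find necessary and sufficient inequalities
between observed and interventional probabilities. The largest effect that can be
faked is $20.08\%$, to the digits shown, and a single three-level system achieves
it. An entangled pair violates the classical bounds by less than $17.9\%$. A
single system exceeds this even if it loses all coherence immediately after the
decision.

In all these models the violation is at most $(\sqrt5-1)/2$ times the rate of
noncompliance, and the constant is optimal. For entangled pairs we determine the
exact trade-off between violation and compliance.
\end{abstract}

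\section{The problem of faked effects in trials with noncompliance}

Suppose that a coin decides whether a patient is advised to take a drug, and that
some patients ignore the advice. Whatever makes them ignore it may also affect
their recovery. The trial therefore does not tell us what would happen if
everybody took the drug. It only confines the effect to an interval. Balke and
Pearl \cite{BP} computed this interval under the assumption that the latent
factors are classical random variables.

Janzing and Beth \cite{JB} replaced these variables by a quantum state. Half of
the Balke--Pearl inequalities survive, and the others do not. In their example one
photon of a singlet produces the decision and the other produces the recovery. A
classical statistician infers that the drug raises the recovery rate by at least
$0.134$, while its average effect is zero.

Later work has concentrated on this division into two subsystems
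\cite{Chaves,VH,GMC,Agresti,Poderini}. Gachechiladze, Miklin and Chaves
\cite{GMC} raised the faked effect to $3-2\sqrt2\approx0.172$ and confirmed
numerically that this is optimal for two subsystems. They also derived a lower
bound on the effect that remains valid there. Observed and interventional
probabilities together are equivalent to a behaviour in the simplest Bell scenario
\cite{Poderini}. The extreme points of its quantum set are known \cite{BB}, and
membership has been reduced to equations in five angles \cite{SWY}.

The framework of \cite{JB} is wider, however. It expressly allows the same part of
the body to influence both decision and recovery. This raises four questions. How
large an effect can such a system fake? Which inequalities replace the violated
ones? How does the violation depend on the rate of compliance, which is only one
half in the original example? Must coherence last until the drug acts, as the last
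section of \cite{JB} suggests?

We answer these questions for {\it ideal decisions}, that is, two-outcome
projective measurements with the L\"uders update. These are the operations used in
the example of \cite{JB}. As in that paper, the absence of a direct effect of the
advice is imposed on the recovery {\it rates} in the actual state. For a classical
system these assumptions give Pearl's model. For quantum systems the largest
violation of a Balke--Pearl inequality is as follows.

\begin{center}
\begin{tabular}{lll}
latent system & largest violation & \\ \hline
two subsystems, any entangled state & between $0.178$ and $0.179$
 & Theorem \ref{sep}\\
one system, classical after the decision & between $0.1793$ and $0.18$
 & Theorem \ref{dec}\\
one system & between $0.2008$ and $0.20084$ & Theorems \ref{ex}, \ref{max}
\end{tabular}
\end{center}

In the last two rows the lower values are reached by three-level systems with true
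effect zero. The first row exceeds $3-2\sqrt2$ because \cite{GMC} compares the
classical bound with the absolute value of the effect, whereas we keep its sign.

Theorem \ref{char} gives the exact range of causal effects that ideal decisions
allow for each data table. Its inequalities hold in particular for two subsystems,
where they strictly improve the bound of \cite{GMC}. We do not claim that they are
sharp for that subclass. Theorems \ref{max} and \ref{sep} show that the violation
is at most $0.618\ldots$ times the rate of noncompliance, and that weakly
entangled pairs approach this ratio. In those pairs the true effect is not
required to vanish.

We use Gram matrices in the tradition of Tsirelson \cite{Ts}. Fritz \cite{Fritz}
showed that two successive projective measurements on one system give the same
correlators as an entangled pair but can give other probabilities, in general with
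signalling. Budroni et al.\ \cite{BMKG} described sequences of projective
measurements by semidefinite programs. Our observation is that the absence of a
direct effect of the advice is an orthogonality relation. This makes the causal
problem small enough to be solved by hand.

\section{The instrumental inequalities and the size of a violation}

Let $z_1,z_0$ denote the advice to take or not to take the drug, $x_1,x_0$ the
treatment, and $y_1,y_0$ recovery and its absence. We neglect sampling errors and
write
\[
p^j_{li}:=P(y_i,x_l|z_j),\qquad q_{li}:=P(y_i|\,\hbox{do }x_l),\qquad
q_l:=q_{l1}.
\]
A pair $c=(l,i)$ is called a {\it cell}. The average causal effect and the rate of
noncompliance are
\[
ACE:=q_1-q_0,\qquad \eps:=\tfrac12\big(P(x_1|z_0)+P(x_0|z_1)\big).
\]

Balke and Pearl give eight lower and eight upper bounds on $ACE$. Following
\cite{JB} we call them instrumental inequalities. Half of them follow from the
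natural bounds \cite{Manski}
\begin{equation}\label{nat}
q_c\ge\max(p^0_c,p^1_c),
\end{equation}
which hold in all models below. The other eight arise from
\begin{equation}\label{third}
ACE\ \ge\ L:=p^0_{11}-p^1_{11}-p^1_{01}-p^0_{10}-p^0_{01}
\end{equation}
by exchanging the two values of $Z$, of $X$, or of $Y$. Inequality (\ref{third})
is the third one in \cite{JB}. Put
\[
\Delta:=L-ACE .
\]
The {\it violation} of a model is the distance of its $ACE$ from the Balke--Pearl
interval. Thus it is the maximum of $0$ and the values of $\Delta$ after the eight
relabellings. Relabelling preserves $|1-2\eps|$ and each class of models
considered below. Hence it suffices to bound $\Delta$. If $ACE=0$ and $L>0$, we
say that the model {\it fakes} the effect $L$.

\section{Quantum model with ideal decisions}\label{model}

An {\it ideal model} is defined by the following assumptions.

\begin{enumerate}
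\item The latent factors are described by a state $\rho$ on a unital
$C^*$-algebra. The state does not depend on the advice.

\item The advice $z_j$ selects two projections with $P^j_0+P^j_1=\one$. The
decision $x_k$ is described by the operation $a\mapsto P^j_kaP^j_k$.

\item Recovery under treatment $x_l$ is described by an element
$0\le m_l\le\one$. With $m_{l1}:=m_l$ and $m_{l0}:=\one-m_l$, the observed
probabilities are $p^j_{li}=\rho(P^j_l\,m_{li}\,P^j_l)$.

\item If a treatment is imposed after the decision, the recovery rate does not
depend on the advice:
\begin{equation}\label{excl}
q_l=\rho(P^j_0m_lP^j_0)+\rho(P^j_1m_lP^j_1)\qquad\hbox{for }j=0,1 .
\end{equation}
\end{enumerate}

Equation (\ref{excl}) is the formal version of assumption 7 given in \cite{JB}.
Only our second assumption is more restrictive than that framework, which admits
arbitrary completely positive maps.

Some such restriction is needed if the question is to concern quantum theory at
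all. With arbitrary maps, the advice could write the two potential outcomes
$Y_0,Y_1$ into a classical memory. Let the decision $k$ be a fair coin and
$Y_0=k$, and let $Y_1=k$ under $z_0$ and $Y_1=1-k$ under $z_1$. Then $q_0=q_1=1/2$
under either advice, while $L=1/2$. This is the familiar gap between exclusion on
average and exclusion for each individual \cite{Swanson}. An ideal model on a
commutative algebra, in contrast, is Pearl's model and has no violation.

We distinguish three subclasses of ideal models.
\begin{itemize}
\item A model is {\it separated} if every $P^j_k$ commutes with every $m_l$. By
Naimark dilation this covers arbitrary measurements on two subsystems, and hence
the models of \cite{GMC}.
\item It is {\it passive} if $q_l=\rho(m_l)$, so that the act of deciding does not
change the recovery rates either. This is no-signalling in time \cite{KB}.
Separated models are passive.
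\item It has a {\it classical response} if there are positive elements
$N_{\rm helped}$, $N_{\rm always}$, $N_{\rm never}$, $N_{\rm hurt}$ with sum
$\one$ such that $m_1=N_{\rm helped}+N_{\rm always}$ and
$m_0=N_{\rm always}+N_{\rm hurt}$. The response type can then be measured directly
after the decision and stored classically.
\end{itemize}
If (\ref{excl}) were required for {\it all} states, then
$m_l':=\sum_kP^j_km_lP^j_k$ would be independent of $j$ and commute with all the
projections. Replacing $m_l$ by $m_l'$ would give a separated model with the same
probabilities. Section \ref{secsep} therefore covers this stronger reading of the
assumption.

In every ideal model the numbers $\rho(P^j_km_{li}P^j_k)$ form a no-signalling box
with inputs $j,l$ and outputs $k,i$. For binary variables, the observed part of
any such box has a classical explanation \cite[Section 3]{VH}. So the observed
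data never reveal that something is wrong.

We now rewrite the assumptions. Put
\[
A_j:=P^j_1-P^j_0,\qquad S:=\tfrac12(A_1+A_0),\qquad T:=\tfrac12(A_1-A_0).
\]
These satisfy the standard relations $S^2+T^2=\one$ and $ST+TS=0$ for a pair of
projections \cite{ASS}. Classically, $S=\pm1$ on the patients who always or never
take the drug, and $T=\pm1$ on those who follow or defy the advice. Each cell
defines a real positive semidefinite form
\[
\la a,b\ra_c:=\hbox{Re}\,\rho(a^*m_cb),\qquad \|a\|_c^2:=\la a,a\ra_c .
\]
The two numbers $\rho(P^j_km_cP^j_k)=\frac14\|\one\pm A_j\|_c^2$ have sum
$\frac12(\|\one\|_c^2+\|A_j\|_c^2)$ and difference $\la\one,A_j\ra_c$. Since
$\|A_1\|_c^2-\|A_0\|_c^2=4\la S,T\ra_c$, the fourth assumption says exactly that
\begin{equation}\label{orth}
\la S,T\ra_c=0,\qquad 2q_c=\|\one\|_c^2+\|S\|_c^2+\|T\|_c^2
\end{equation}
in every cell. The numbers $\sigma_c:=\la\one,S\ra_c$ and
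$\tau_c:=\la\one,T\ra_c$ are
\begin{equation}\label{st}
\begin{aligned}
\sigma_{1i}&=p^0_{1i}+p^1_{1i}-q_{1i},&\qquad \tau_{1i}&=p^1_{1i}-p^0_{1i},\\
\sigma_{0i}&=q_{0i}-p^0_{0i}-p^1_{0i},&\qquad \tau_{0i}&=p^0_{0i}-p^1_{0i}.
\end{aligned}
\end{equation}
Their sums over $i$ do not depend on $l$. They equal
$\sigma:=P(x_1|z_0)+P(x_1|z_1)-1$ and $\tau:=1-2\eps$, respectively.

From $ACE=1-q_{10}-q_{01}$ we get
$\Delta=-\tau_{11}+\sigma_{01}+(q_{10}-p^0_{10})-1$. Moreover
\[
(q_{10}-p^0_{10})+(q_{11}-p^0_{11})=P(x_0|z_0)=\tfrac12(1-\sigma+\tau),
\qquad q_{11}-p^0_{11}=\tfrac14\|\one-A_0\|_{11}^2 .
\]
Together these give the identity on which the rest of the paper is based:
\begin{equation}\label{UV}
2\Delta+1=U+V,\qquad U:=\sigma_{01}-\sigma_{00},\qquad
V:=\tau_{10}-\tau_{11}-\tfrac12\|\one-S+T\|_{11}^2 .
\end{equation}

Models can be built from three vectors.

\begin{lemma}\label{build}
Let $\psi,e,d\in\R^n$ satisfy $|\psi|=1$, $e\perp d$ and $|e|^2+|d|^2=1$. Let
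$0\le m_0,m_1\le\one$ be real symmetric matrices with $\la e,m_ld\ra=0$. Then
there is an ideal model on $\C^n$ with these $m_l$ and with the pure state $\psi$,
such that $S\psi=e$ and $T\psi=d$.
\end{lemma}

\begin{proof}
The vectors $e\pm d$ have length one. Any two real unit vectors are exchanged by a
symmetric orthogonal matrix, namely a reflection or the identity. Choose such
matrices with $A_1\psi=e+d$ and $A_0\psi=e-d$, and put $P^j_1=(\one+A_j)/2$. Then
$\la S,T\ra_c=\la e,m_cd\ra=0$ in all four cells.
\end{proof}

\section{Violation by a single three-level system}

\begin{theorem}\label{ex}
There is an ideal model on $\C^3$ with $ACE=0$ and $L>0.2008$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{build} to
\[
\psi=\tfrac14(\sqrt7,3,0),\qquad e=\tfrac1{\sqrt{24}}(0,0,\sqrt{11}),\qquad
d=\tfrac1{\sqrt{24}}(-\sqrt7,\sqrt6,0).
\]
Let $\hat e,\hat d$ be the unit vectors along $e,d$. Together with
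$n=(\sqrt6,\sqrt7,0)/\sqrt{13}$ they form an orthonormal basis. For
$0\le\lambda\le1$ put
\[
m_1=\hbox{diag}(1,0,0),\qquad
m_0=\tfrac12|n+\hat e\ra\la n+\hat e|+\lambda\,|\hat d\ra\la\hat d| .
\]
We have $m_1e=0$ and $m_0d=\lambda d$, so the lemma applies. By (\ref{orth}),
\[
q_1=\tfrac12\big(\tfrac7{16}+\tfrac7{24}\big)=\tfrac{35}{96},\qquad
q_0=\tfrac14\big(\la\psi,n\ra^2+\tfrac{11}{24}\big)
 +\tfrac\lambda2\big(\la\psi,\hat d\ra^2+\tfrac{13}{24}\big).
\]
The number $q_0$ is at most $35/96$ for $\lambda=0$ and exceeds $1/2$ for
$\lambda=1$. So we can choose $\lambda$ with $ACE=0$. For every $\lambda$,
\begin{align*}
U&=\la\psi,(2m_0-\one)e\ra=\la\psi,n\ra\,|e|
  =\frac{3+\sqrt6}{4}\sqrt{\frac{77}{312}}>0.6768,\\
V&=\frac38+\frac{7\sqrt6}{48}
 -\frac12\Big(\frac{\sqrt7}4-\sqrt{\frac7{24}}\,\Big)^2
  =\frac{1+28\sqrt6}{96}>0.7248 .
\end{align*}
By (\ref{UV}), $L=\Delta>0.2008$.
\end{proof}

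\section{The inequalities that remain valid}

We first describe all that a trial reveals when the decisions are ideal. Then we
show that the example above is optimal to four digits.

\begin{theorem}\label{char}
Let a conditional distribution $P(y,x|z)$ of binary variables and numbers
$q_0,q_1\in[0,1]$ be given. Define $\sigma_c,\tau_c$ by (\ref{st}). These
probabilities come from an ideal model if and only if there are real numbers
$a_c,b_c$ and $s\in[0,1]$ such that
\begin{equation}\label{gram}
\Gamma_c:=\begin{pmatrix}2q_c-a_c-b_c&\sigma_c&\tau_c\\
\sigma_c&a_c&0\\ \tau_c&0&b_c\end{pmatrix}\ge0,
\qquad \sum_i a_{li}=1-s^2,\qquad \sum_i b_{li}=s^2
\end{equation}
for all cells $c$ and for $l=0,1$. In that case they come from an ideal model on
$\C^3$ with a pure state.
\end{theorem}

\begin{proof}
Given a model, put $a_c=\|S\|_c^2$, $b_c=\|T\|_c^2$ and $s^2=\rho(T^2)$. By
(\ref{orth}), $\Gamma_c$ is the Gram matrix of $\one,S,T$. The two sums follow
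from $m_{l0}+m_{l1}=\one$ and $S^2+T^2=\one$.

Conversely, assume (\ref{gram}). The matrix
\[
\Gamma:=\Gamma_{l0}+\Gamma_{l1}
=\begin{pmatrix}1&\sigma&\tau\\ \sigma&1-s^2&0\\ \tau&0&s^2\end{pmatrix}
\]
does not depend on $l$. Write $\Gamma=W^{\sf T}W$ with a real $3\times3$ matrix
$W$, and call its columns $\psi,e,d$. Since $0\le\Gamma_{l1}\le\Gamma$, the form
$(Wv,Wv')\mapsto v^{\sf T}\Gamma_{l1}v'$ is well defined on the range of $W$. It
is represented there by an operator $0\le m_l\le\one$, which we extend by zero.
The zero entry of $\Gamma_{l1}$ gives $\la e,m_ld\ra=0$. Lemma \ref{build} yields
a model whose Gram matrices are the $\Gamma_c$. By (\ref{orth}) and (\ref{st}) it
has the prescribed probabilities.
\end{proof}

The matrices and sums in (\ref{gram}) are affine in $q_0,q_1,a_c,b_c$ and $s^2$.
The sharp bounds on $ACE$ for given data are therefore the values of a
semidefinite program with four $3\times3$ blocks. For passive models the auxiliary
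numbers can be eliminated.

\begin{corollary}\label{closed}
The probabilities come from a passive ideal model if and only if the natural
bounds (\ref{nat}) hold and
\begin{equation}\label{pm}
b^-_{00}+b^-_{01}\le b^+_{10}+b^+_{11},\qquad
b^-_{10}+b^-_{11}\le b^+_{00}+b^+_{01},
\end{equation}
where
\[
b_c^\pm:=\frac1{q_c}\Big(\sqrt{p^0_c(q_c-p^1_c)}\pm\sqrt{p^1_c(q_c-p^0_c)}\Big)^2
\]
and $b_c^\pm:=0$ if $q_c=0$. In particular, (\ref{pm}) holds for every entangled
pair.
\end{corollary}

\begin{proof}
The natural bounds are necessary because $q_c-p^j_c$ is a squared norm. Assume
them. Passivity means $\|\one\|_c^2=q_c$, that is, $a_c=q_c-b_c$. If $q_c=0$, then
$\Gamma_c\ge0$ exactly when $b_c=0$. Otherwise we insert (\ref{st}) and find
\[
\det\Gamma_c=q_ca_cb_c-\sigma_c^2b_c-\tau_c^2a_c=q_c(b_c-b_c^-)(b_c^+-b_c).
\]
By Cauchy--Schwarz, $0\le b_c^-\le b_c^+\le q_c$. For $0<b_c<q_c$, the Schur
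complement shows that $\Gamma_c\ge0$ is equivalent to $\det\Gamma_c\ge0$. The same
holds for $b_c=0$ and $b_c=q_c$. There a nonnegative determinant forces $\tau_c=0$
or $\sigma_c=0$, respectively, and we have $|\sigma_c|,|\tau_c|\le q_c$. Thus
$\Gamma_c\ge0$ exactly when $b_c\in[b_c^-,b_c^+]$. The two sums $b_{l0}+b_{l1}$
can be made equal exactly when (\ref{pm}) holds.
\end{proof}

From now on $s^2=\rho(T^2)$, and we read $0/0$ as $0$. Bessel's inequality gives
$\sigma_c^2/a_c+\tau_c^2/b_c\le\|\one\|_c^2$. Summing over $i$ and using
Cauchy--Schwarz, we obtain for every ideal model
\begin{equation}\label{ell}
\frac{(|\sigma_{l0}|+|\sigma_{l1}|)^2}{1-s^2}
+\frac{(|\tau_{l0}|+|\tau_{l1}|)^2}{s^2}\le1\qquad(l=0,1).
\end{equation}

This consequence alone implies the bound of \cite{GMC}. Put
$\sigma'=\sigma_{11}-\sigma_{10}$ and $\sigma''=\sigma_{00}-\sigma_{01}$, and
define $\tau',\tau''$ in the same way. In the form given in
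\cite[eq.~(10)]{Agresti}, that bound reads
\begin{equation}\label{gmc}
ACE\ge\sum_j(p^j_{00}+p^j_{11})-1-\min_\pm\sqrt{(1\pm\tau')(1\pm\tau'')}.
\end{equation}
By (\ref{st}) it is equivalent to
$\sigma'-\sigma''\le2\sqrt{(1\pm\tau')(1\pm\tau'')}$ for both signs. For $t>0$,
(\ref{ell}) and Cauchy--Schwarz give
\[
(\sigma'\mp t\tau')+(-\sigma''\mp\tau''/t)
\le\sqrt{1-s^2+t^2s^2}+\sqrt{1-s^2+s^2/t^2}\le t+1/t .
\]
Optimizing over $t$ proves (\ref{gmc}).

Theorem \ref{char} is strictly stronger than (\ref{nat}) and (\ref{gmc}) together.
Consider the data
\[
p^0_{00}=p^1_{01}=0.1,\qquad p^0_{01}=p^1_{00}=0,\qquad
p^j_{10}=0.01,\qquad p^j_{11}=0.89 .
\]
The natural bounds give $ACE\ge-0.01$, and (\ref{gmc}) gives
$ACE\ge-0.014\ldots$. Neither shows that the drug works. But
$T=P^1_1-P^0_1=P^0_0-P^1_0$, so the triangle inequality yields
\[
\Big|\sqrt{p^0_c}-\sqrt{p^1_c}\Big|\le\sqrt{b_c}\le
\min\Big\{\sqrt{p^0_c}+\sqrt{p^1_c},\ \sqrt{q_c-p^0_c}+\sqrt{q_c-p^1_c}\Big\}.
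\]
Hence $0.2\le b_{00}+b_{01}=b_{10}+b_{11}\le0.04+4(q_1-0.89)$. It follows that
$q_1\ge0.93$. Since $q_0\le0.9$, every ideal model for these data has
$ACE\ge0.03$.

We turn to the worst case over all data.

\begin{theorem}\label{max}
The violation of every ideal model is at most
\[
\min\Big\{\frac{241}{1200},\ \frac{\sqrt5-1}{2}\,\eps\Big\}.
\]
\end{theorem}

\begin{proof}
By (\ref{ell}) we may write $\tau=su$ with $|u|\le1$, taking $u=0$ if $s=0$. The
same inequality gives
\begin{equation}\label{Ub}
U\le\sqrt{(1-s^2)(1-u^2)},\qquad V\le s .
\end{equation}
Let $g=(\sqrt5-1)/2$, so that $1-g^2=g$ and $(1+g)^2=2+g$. Then
\begin{align*}
U+V+g|\tau|&\le\sqrt{1-s^2}\sqrt{1-u^2}+s(1+g|u|)\\
&\le\sqrt{1-u^2+(1+g|u|)^2}=\sqrt{2+g-g(1-|u|)^2}\le1+g .
\end{align*}
By (\ref{UV}), $\Delta\le g(1-|\tau|)/2$. This bound is invariant under
relabelling and is at most $g\eps$.

For the other bound take $t=147/100$ and $\mu=3/100$. From (\ref{Ub}) and
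$u^2\ge2\mu su-\mu^2s^2$ we get
\[
2U\le t(1-s^2)+\frac{1-u^2}{t}\le t+\frac1t-\frac{72s^2+2\tau}{49}.
\]
Put $\beta_i=\|T\|_{1i}$ and $w_i=\tau_{1i}/\beta_i$. Then
\[
s^2=\beta_0^2+\beta_1^2,\qquad \tau=w_0\beta_0+w_1\beta_1,\qquad
w_0^2+w_1^2\le1 .
\]
Projecting $\one-S+T$ onto $T$ and using (\ref{orth}) gives
$\|\one-S+T\|_{11}^2\ge(w_1+\beta_1)^2$. Therefore
\begin{align*}
98V-72s^2-2\tau
&\le96w_0\beta_0-72\beta_0^2-100w_1\beta_1-72\beta_1^2-49(w_1+\beta_1)^2\\
&=32(w_0^2+w_1^2)-8(2w_0-3\beta_0)^2-(9w_1+11\beta_1)^2\ \le\ 32 .
\end{align*}
Altogether $4\Delta+2\le t+1/t+32/49=841/300$.
\end{proof}

Since $241/1200<0.20084$, Theorems \ref{ex} and \ref{max} show that the largest
violation and the largest faked effect of ideal models are both $0.2008\ldots$.

\section{Entangled pairs at a given rate of compliance}\label{secsep}

For $0\le s\le1$ and $|u|\le1$ define
\[
\xi(s):=\frac{s(1-s)}{1+3s},\qquad
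f(s,u):=\frac12\Big(\sqrt{(1-s^2)(1-u^2)}+s-1-\xi(s)(1-u)\Big).
\]
Let $K\subset\R^2$ be the convex hull of the points
$\big(\frac12(1-su),f(s,u)\big)$ with $s,u\in[0,1]$. For $0\le\eps\le1/2$ put
\[
\Phi(\eps):=\max\{b:\ (a,b)\in K,\ a\le\eps\}.
\]

\begin{theorem}\label{sep}
Among separated models with rate of noncompliance at most $\eps\le1/2$, the
largest violation is $\Phi(\eps)$. It is attained by a mixture of two-qubit
models. Moreover
\[
\lim_{\eps\to0}\frac{\Phi(\eps)}{\eps}=\frac{\sqrt5-1}2,\qquad
0.178<\Phi(1/2)<0.179,
\]
and no separated model has a violation above $\Phi(1/2)$.
\end{theorem}

\begin{proof}
We begin with the upper bound. The element $T^2$ commutes with $S$, $T$, $m_0$ and
$m_1$. Consider a pure state of the algebra that these four elements generate. In
its irreducible representation, $T^2=s^2\one$. Put $\eta=(1-s)/(1+3s)$. Since
$m_1$ commutes with the projections,
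\[
V-\eta\tau=\rho\big(m_{10}\,(1-\eta)T\big)
+\rho\big(m_{11}\,(S-(2+\eta)T-\one)\big).
\]
Our choice of $\eta$ gives
\[
(S-(2+\eta)T)^2=\big(1-s^2+(2+\eta)^2s^2\big)\one
=\big(1+(1-\eta)s\big)^2\one .
\]
So both $(1-\eta)T$ and $S-(2+\eta)T-\one$ are at most $(1-\eta)s\one$. With
$\tau=su$ we obtain
\begin{equation}\label{Vb}
V\le s-\xi(s)(1-u).
\end{equation}
By (\ref{UV}) and (\ref{Ub}), $\Delta\le f(s,u)\le f(s,|u|)$. Thus there is a
point $(a,b)\in K$ with $1-2a\ge|\tau|$ and $b\ge\Delta$. The pairs
$(\tau,\Delta)$ with this property form a closed convex set, and $(\tau,\Delta)$
is a weak-$*$ continuous affine function of the state. By the Krein--Milman
theorem the property holds for all states. This proves both upper bounds.

Next we realize the point of $K$ given by $s,u\in[0,1]$. On the first qubit let
\[
T=s\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
S=\sqrt{1-s^2}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
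\]
Let $\varphi_0=|0\ra$, and let $\varphi_1$ be a real unit eigenvector of
$S-(2+\eta)T$ for its larger eigenvalue. The expectation of $\hbox{diag}(1,-1)$ is
$1$ in $\varphi_0$ and at most $0$ in $\varphi_1$. So for a suitable $w\in[0,1]$
it equals $u$ in the state
\[
\Psi=\sqrt{1-w}\,\varphi_0\otimes|0\ra+\sqrt w\,\varphi_1\otimes|1\ra .
\]
Then $\tau=su$, and $m_1=\one\otimes|1\ra\la1|$ gives equality in (\ref{Vb}).

Now write $\Psi=|+\ra\otimes\chi_++|-\ra\otimes\chi_-$, where
$|\pm\ra=(|0\ra\pm|1\ra)/\sqrt2$. The vectors $\chi_\pm$ are real, and
$2\la\chi_+,\chi_-\ra=u$. The operator $|\chi_+\ra\la\chi_+|-|\chi_-\ra\la\chi_-|$
on the second qubit has trace norm
\[
\sqrt{(|\chi_+|^2+|\chi_-|^2)^2-4\la\chi_+,\chi_-\ra^2}=\sqrt{1-u^2}.
\]
Let $m_0$ project onto its positive eigenspace. Then $U=\sqrt{(1-s^2)(1-u^2)}$,
and hence $\Delta=f(s,u)$. Mixtures of these models realize all of $K$.

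For the limit, take $\alpha=1-1/\sqrt5$, $s=1-\alpha\eps$ and
$u=1-(2-\alpha)\eps$. Then $su\ge1-2\eps$ and
\[
f(s,u)=\frac\eps2\Big(2\sqrt{\alpha(2-\alpha)}-\alpha\Big)+O(\eps^2)
=\frac{\sqrt5-1}2\,\eps+O(\eps^2).
\]
Theorem \ref{max} gives the matching upper bound.

Finally, maximizing over $u$ by Cauchy--Schwarz gives
\[
2\Phi(1/2)+1=\max_{0\le s\le1}\Big(s-\xi(s)+\sqrt{1-s^2+\xi(s)^2}\Big).
\]
At $s=0.77$ the bracket exceeds $1.3567$. It is smaller than a number $M>1$
exactly when
\[
8s^3-8Ms^2+(M^2-1)(1+3s)>0,
\]
as one sees by isolating the root, squaring, and multiplying by $1+3s$. For
$M=1.358$ this cubic exceeds $8(s-0.768)^2(s+0.178)$ by more than $0.004$ on
$[0,1]$.
\end{proof}

For example, $f(0.94,40/47)>0.058$. In a trial with at most $10\%$ noncompliance,
an entangled pair can therefore put the true effect $5.8$ percentage points
outside the classical interval. By Theorem \ref{max}, no ideal model reaches $6.2$
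points.

\section{No lasting coherence required}

In the two-photon example of \cite{JB}, the second photon has to stay coherent
until the treatment has selected its measurement. Janzing and Beth regard this as
a reason why a violation is unlikely. The requirement does not follow from their
general assumptions, even for ideal decisions.

\begin{theorem}\label{dec}
There is an ideal model on $\C^3$ with a classical response for which $ACE=0$ and
\[
L=\frac{6\sqrt3+4\sqrt2-13}{17}>0.1793 .
\]
The violation of every ideal model with a classical response is at most $0.18$.
\end{theorem}

\begin{proof}
Label the coordinates of $\R^4$ by helped, always, never, hurt, in this order. Let
the $N_h$ be the coordinate projections. Put
\[
\psi=\frac{(\sqrt3,\sqrt6,2,2)}{\sqrt{17}},\qquad
f_0=\frac{(1,\sqrt8,-\sqrt8,0)}{\sqrt{17}},\qquad
f_1=\frac{(-3,0,0,\sqrt8)}{\sqrt{17}},
\]
and let $A_j$ be the reflection that exchanges $\psi$ and $f_j$. Under the advice
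$z_j$, the type $h$ occurs together with the decision $x_1$ or $x_0$ with
probability $(\psi_h\pm f_{j,h})^2/4$. The distribution of types is therefore
\[
\tfrac1{17}(2,7,6,2)\ \hbox{ under }z_0,\qquad
\tfrac1{17}(6,3,2,6)\ \hbox{ under }z_1 .
\]
Both give $q_0=q_1=9/17$. So (\ref{excl}) holds and $ACE=0$. The five
probabilities in (\ref{third}), multiplied by $68$, are in turn
\[
18+10\sqrt3,\quad18-6\sqrt3,\quad18-8\sqrt2,\quad16-8\sqrt2,\quad18-8\sqrt3 .
\]
This gives the stated value of $L$. Both reflections preserve the span of
$\psi,f_0,f_1$. Compressing the $N_h$ to that span gives a three-level model with
the same probabilities.

For the upper bound, define forms $\la\cdot,\cdot\ra_h$ with $N_h$ in place of
$m_c$. Put $r_h=\|\one\|_h^2$, $\alpha_h=\|A_0\|_h^2$ and $\gamma_h=\|A_1\|_h^2$.
By (\ref{UV}), $4\Delta+2$ is the sum of the four left-hand sides below, where we
omit the index $h$:
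\[
\begin{array}{lrl}
\hbox{helped:}&-2\la\one,A_1\ra+2\la\one,A_0\ra-r-\alpha
 &\le1.37\,r+0.798\,\alpha+0.552\,\gamma,\\
\hbox{always:}&4\la\one,A_0\ra-r-\alpha
 &\le1.37\,r+0.688\,\alpha+0.662\,\gamma,\\
\hbox{never:}&-2\la\one,A_0\ra
 &\le1.37\,r+0.730\,\alpha+0.620\,\gamma,\\
\hbox{hurt:}&2\la\one,A_1\ra
 &\le1.37\,r+0.620\,\alpha+0.730\,\gamma .
\end{array}
\]
These inequalities follow from $2|\la a,b\ra|\le\|a\|^2/t+t\|b\|^2$, because
\[
\frac1{0.552}+\frac1{1.798}<2.37,\qquad\frac4{1.688}<2.37,\qquad
\frac1{0.73}<1.37 .
\]
Each of $r_h,\alpha_h,\gamma_h$ sums to one over $h$. By (\ref{excl}), the
differences $\alpha_h-\gamma_h$ also sum to zero over \{helped, always\} and over
\{always, hurt\}. So they have the form $(\kappa,-\kappa,-\kappa,\kappa)$. The
right-hand sides add up to
\[
1.37+1.35+\kappa\,(0.798-0.688-0.730+0.620)=2.72 ,
\]
and hence $\Delta\le0.18$.
\end{proof}

The example shows where the advantage of a single system comes from. In each arm,
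as many patients are helped as are hurt, and the recovery rates under either
imposed treatment agree between the arms. Yet the advice changes {\it how many}
are helped and hurt, because it selects a measurement that disturbs the state. An
ideal measurement of a classical system cannot do this, and imposing treatments in
order to compare recovery rates does not detect it.

These models are tuned to satisfy (\ref{excl}), and we do not offer them as
descriptions of patients. They show that, under this form of the assumption, one
cannot justify the classical bounds merely by excluding entanglement and
long-lived coherence. For ideal decisions, the classical interval does become
valid once it is widened on each side by $0.62$ times the rate of noncompliance.

\begin{thebibliography}{99}

\bibitem{BP} A.~Balke and J.~Pearl, Bounds on treatment effects from studies with
imperfect compliance, J.~Amer.\ Statist.\ Assoc.\ {\bf 92} (1997), 1171.

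\bibitem{JB} D.~Janzing and T.~Beth, Quantum noise influencing human behaviour
could fake effectiveness of drugs in clinical trials, arXiv:quant-ph/0208006.

\bibitem{Chaves} R.~Chaves et al., Quantum violation of an instrumental test,
Nature Physics {\bf 14} (2018), 291.

\bibitem{VH} T.~Van Himbeeck et al., Quantum violations in the Instrumental
scenario and their relations to the Bell scenario, Quantum {\bf 3} (2019), 186.

\bibitem{GMC} M.~Gachechiladze, N.~Miklin and R.~Chaves, Quantifying causal
influences in the presence of a quantum common cause, Phys.\ Rev.\ Lett.\
{\bf 125} (2020), 230401.

\bibitem{Agresti} I.~Agresti et al., Experimental test of quantum causal
influences, arXiv:2108.08926.

\bibitem{Poderini} D.~Poderini et al., Observational-interventional Bell
inequalities, arXiv:2404.05015.

\bibitem{BB} V.~Barizien and J.-D.~Bancal, Quantum statistics in the minimal
scenario, arXiv:2406.09350.

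\bibitem{SWY} L.-L.~Sun, J.~Wang and S.~Yu, Exact identification of quantum
correlations in the minimal Bell scenario, arXiv:2610.34364.

\bibitem{Ts} B.~S.~Cirel'son, Quantum generalizations of Bell's inequality,
Lett.\ Math.\ Phys.\ {\bf 4} (1980), 93.

\bibitem{Fritz} T.~Fritz, Quantum correlations in the temporal
Clauser--Horne--Shimony--Holt (CHSH) scenario, New J.~Phys.\ {\bf 12} (2010),
083055.

\bibitem{BMKG} C.~Budroni, T.~Moroder, M.~Kleinmann and O.~G\"uhne, Bounding
temporal quantum correlations, Phys.\ Rev.\ Lett.\ {\bf 111} (2013), 020403.

\bibitem{Manski} C.~F.~Manski, Nonparametric bounds on treatment effects,
Amer.\ Econ.\ Rev.\ {\bf 80} (1990), 319.

\bibitem{Swanson} S.~A.~Swanson, M.~A.~Hern\'an, M.~Miller, J.~M.~Robins and
T.~S.~Richardson, Partial identification of the average treatment effect using
instrumental variables, J.~Amer.\ Statist.\ Assoc.\ {\bf 113} (2018), 933.

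\bibitem{KB} J.~Kofler and \v C.~Brukner, Condition for macroscopic realism beyond
the Leggett--Garg inequalities, Phys.\ Rev.\ A {\bf 87} (2013), 052115.

\bibitem{ASS} J.~Avron, R.~Seiler and B.~Simon, The index of a pair of
projections, J.~Funct.\ Anal.\ {\bf 120} (1994), 220.

\end{thebibliography}

\end{document}
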